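# Semibounded Situation Calculus Action Theories: A Trichotomy for Hereditary State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification of first-order μ-calculus properties is known to be decidable for bounded situation calculus action theories, in which every fluent holds of boundedly many tuples. We extend decidability to *semibounded* theories. Here each executable situation consists of a bounded core and at most two definable stocks of interchangeable tuples. Fluents may grow without limit or be infinite, and a finite faithful abstraction need not exist. Quantification over objects across situations is unrestricted, and the initial situation may be incompletely specified by finitely many first-order axioms.

We then show that this extension is optimal among hereditary state constraints. Fix a set of universal sentences over a finite relational signature, and consider the theories in which the fluents of that signature obey it while all other fluents are bounded. Verification for these theories is EXPTIME-complete, EXPSPACE-complete, or undecidable already for reachability. It is decidable exactly when the constraint forces semiboundedness. The two complexity bounds assume bounded arity and a bound written in unary. For a finite constraint, the case that applies is computable.

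## 1 Introduction

The situation calculus [3] describes actions and their effects by first-order axioms over an infinite domain of objects. This makes it a convenient language for systems that manipulate data. It also makes verification undecidable, unless one restricts either the axioms or the states they can produce.

De Giacomo, Lespérance and Patrizi [1] found a restriction of the second kind. They call a theory *bounded* if the number of tuples in each fluent never exceeds a fixed constant. For such theories they proved decidability of verification for $\mu\mathcal L_p$, a first-order μ-calculus that tracks objects as long as they persist. Calvanese, De Giacomo, Montali and Patrizi [2] later removed the persistence requirement and obtained the same result for the full logic $\mu\mathcal L$. Both proofs assume boundedness and construct a finite abstraction.

In this paper we ask how far boundedness itself can be relaxed. Boundedness is *hereditary*: a state that respects the bound still does so when some objects are removed. Many other natural constraints are hereditary, for instance that a relation is a matching, or that two fluents are disjoint. We determine all hereditary first-order constraints that can take the place of boundedness.

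Our first result is that **verification of $\mu\mathcal L$ is decidable for semibounded theories** (Theorem 2). Apart from a bounded core, the objects of a semibounded state are arranged in one or two stocks of interchangeable tuples, and the stocks may have any size. Every bounded theory is semibounded. So is a theory that has, besides its bounded fluents, one arbitrary set or one arbitrary matching.

Our second result is a **trichotomy** (Theorem 6). We assign a *rank* to every set $T$ of universal sentences that has an infinite model. For theories whose fluents obey $T$ or are bounded, the rank determines the complexity of verification:

| Rank of $T$ | Example | Verification of $\mu\mathcal L$ |
|---|---|---|
| 1 | a bounded fluent | EXPTIME-complete |
| 2 | an unbounded set or matching | EXPSPACE-complete |
| ∞ | two disjoint unbounded sets; a linear order | undecidable, even for reachability |

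The completeness results assume bounded arity and a bound in unary. Decidability needs neither assumption. The action theories treated in [1,2] belong to the first row.

For decidability, we observe that at most one of the two stocks is finite, so a state is described by a finite template and one number. Actions can multiply this number, but only by breaking tuples into shorter ones. This allows a reduction to one-counter processes. For the converse, we show that every constraint of rank ∞ admits either a definable linear order or two distinguishable kinds of tuples that actions can create and destroy independently.

Section 2 fixes notation. Sections 3 and 4 define semibounded theories and show how they arise, and Section 5 recalls the logic. Section 6 proves decidability, and Section 7 proves the converse for hereditary constraints. Section 8 settles the complexity, and Section 9 shows how to check the hypotheses. Sections 10 and 11 discuss related work and conclude.

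## 2 Preliminaries

We use basic action theories as in [1]. A theory $\mathcal D$ has finitely many relational fluents and action types, and no object-valued functions other than constants. Infinitely many constants denote distinct objects, so every model has an infinite object domain. The initial description $\mathcal D_0$ is a finite set of first-order (FO) sentences.

The *state* of a situation is the structure on the object domain that interprets the fluents in that situation, together with the finitely many constants mentioned in the input. We use two standard facts.

- Action terms can be eliminated [1]. Thus each action type has an FO precondition and, for each fluent, an FO definition of the new extension in terms of the old state and the action's parameters. Substituting these definitions into a formula gives its one-step *regression*.
- The initial states of the models of $\mathcal D$ are exactly the infinite structures that satisfy $\mathcal D_0$ and give distinct values to the constants [4].

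Throughout, $r\ge2$ bounds the arities of the relations under consideration. We write $S[X]$ for the substructure of $S$ induced on $X$. In set-theoretic expressions, a tuple stands for its set of entries, and a family of tuples for their union. The *type* of a tuple over a set $D$ is its quantifier-free type with parameters from $D$.

Let $\vec x,\vec y$ be disjoint tuples of the same length, each without repetitions. They are *exchangeable* in $S$ if swapping $x_i$ with $y_i$ for all $i$, and fixing everything else, is an automorphism of $S$. This is an FO property of $\vec x,\vec y$. It is transitive on pairwise disjoint tuples, by conjugation of swaps.

## 3 Semibounded Action Theories

A *presentation* of an infinite structure $S$ consists of the following data:

- a finite set $C$, the *core*, which contains the values of all constants;
- one or two *sorts*, and for each sort $i$ a list of $r$ pairwise exchangeable tuples in $C$, the *samples*, of a common *width* $k_i\ge1$. All samples are pairwise disjoint.

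An *$i$-cell* is a subset of $S\setminus C$ that has an enumeration exchangeable with the first sample of sort $i$. We require that **every object outside the core lies in exactly one cell, and every cell has exactly one sort**. The cells of sort $i$ form the $i$-th *stock*. The *size* of the presentation is $|C|$.

The *template* of a presentation is the structure $S[C]$ with its lists of samples. Up to isomorphism, there are finitely many templates of each size. For each template $\tau$, the definition above translates into an FO formula $\chi_\tau(\vec d)$ saying that $\vec d$ lists the core of a presentation with template $\tau$. Its quantifier rank is linear in $|\tau|+r$. Put

$$\mathit{Pres}_b\ \doteq\ \bigvee_{|\tau|\le b}\exists\vec d.\,\chi_\tau(\vec d).$$

A theory $\mathcal D$ is *semibounded by $b$* if

$$\mathcal D\models\forall s.\ \mathit{Executable}(s)\supset \mathit{Pres}_b(s).$$

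Every bounded theory is semibounded. Take as the core the active domain together with $r$ further objects, which are the samples of a single stock of width 1.

**Example 1.** Items reach a yard in crates of two. The action $\mathit{unpack}$ opens all crates at once, and loose items are shipped one by one. No crate is accepted while loose items remain. Let $\mathit{Packed}(x,s)$ abbreviate $\exists y.\,\mathit{Crate}(x,y,s)\lor \mathit{Crate}(y,x,s)$. Both fluents are initially empty, $\mathit{unpack}$ is always possible, and

$$\begin{aligned}
\mathit{Poss}(\mathit{arrive}(x,y),s)&\equiv x\ne y\land\neg \mathit{Packed}(x,s)\land\neg \mathit{Packed}(y,s)\land\neg\exists z.\,\mathit{Loose}(z,s),\\
\mathit{Poss}(\mathit{ship}(x),s)&\equiv \mathit{Loose}(x,s),\\
\mathit{Crate}(x,y,do(a,s))&\equiv a=\mathit{arrive}(x,y)\lor(\mathit{Crate}(x,y,s)\land a\ne \mathit{unpack}),\\
\mathit{Loose}(x,do(a,s))&\equiv(a=\mathit{unpack}\land \mathit{Packed}(x,s))\lor(\mathit{Loose}(x,s)\land a\ne \mathit{ship}(x)).
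\end{aligned}$$

This theory is semibounded by 6. One stock holds the unused objects, and the other, when present, holds the crates or the loose items.

Emptying a yard with $n$ loose items requires $n$ actions. Hence fixpoint-free modal formulas distinguish infinitely many reachable states, and no finite transition system is bisimilar to this one. Notice also that $\mathit{unpack}$ turns $n$ crates into $2n$ loose items.

## 4 Obtaining Semibounded Action Theories

### 4.1 Blocking Actions

The blocking construction of [1] carries over. Suppose all initial states of $\mathcal D$ satisfy $\mathit{Pres}_b$. Conjoin to each precondition the regression of $\mathit{Pres}_b$ through the corresponding action, and call the result $\mathcal D^{b}$. By induction on executable situations, $\mathcal D^b$ is semibounded by $b$.

### 4.2 Adding Bounded Fluents

**Lemma 1.** *Let $S$ have a presentation of size at most $b$. Let $S'$ expand $S$ by constants and by relations of arity at most $r'\ge r$, which together involve at most $e$ objects. Then $S'$ has a presentation of size at most $b(1+e+2r')$, whose sorts are among those of $S$.*

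*Proof.* Move into the core all cells that contain one of the $e$ objects. If a stock has fewer than $r'$ cells left, move them into the core and drop its sort. Otherwise move $r'$ of them into the core and use them, suitably enumerated, as the new samples. At least one stock is infinite, so at least one sort survives.

The remaining cells are exchangeable in $S'$ with the new samples, since the swaps fix the $e$ objects. Conversely, a tuple outside the new core that is exchangeable in $S'$ with a new sample is exchangeable in $S$ with an old sample of the same sort. So it enumerates an old cell. ∎

### 4.3 Hereditary Constraints

A *hereditary constraint* is a set $T$ of universal sentences, over a finite relational signature $\Sigma$, that has an infinite model. By the Łoś–Tarski theorem, universal theories axiomatize exactly the elementary classes that are closed under substructures.

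A theory $\mathcal D$ is *$T$-constrained with bound $b$* if its fluents include $\Sigma$ and, in every executable situation of every model,

- the fluents in $\Sigma$ satisfy $T$, and
- every other fluent has at most $b$ tuples.

Bounded theories are the case $\Sigma=\emptyset$. The *rank* of $T$ is:

- **1**, if for some $b$ every infinite model of $T$ has a presentation of size at most $b$ with a single stock, of width 1;
- **2**, if it is not 1, but for some $b$ every infinite model of $T$ has a presentation of size at most $b$;
- **∞**, otherwise.

**Theorem 1.** *For each $T$ of rank 1 or 2, every $T$-constrained theory $\mathcal D$ with bound $b$ is semibounded by a number polynomial in $b$ and the size of $\mathcal D$.*

*Proof.* Apply Lemma 1 to the $\Sigma$-part of each executable state. ∎

**Example 2.** The constraint "$F$ or its complement has at most five tuples" has rank 1. An unconstrained unary fluent, a binary fluent consisting of disjoint pairs, and an equivalence relation with at most two classes each have rank 2. A linear order has rank ∞, as do two disjoint unary fluents.

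## 5 Expressing Dynamic Properties

The logic $\mu\mathcal L$ [2] has the syntax

$$\Phi::=\varphi\mid\neg\Phi\mid\Phi\land\Phi\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Y\mid\mu Y.\Phi .$$

Here $\varphi$ is a situation-suppressed FO formula, $x$ ranges over all objects, and $Y$ occurs only positively in the body of $\mu Y.\Phi$. The operators $[-]$ and $\nu$ are the usual duals. Membership in the active domain is FO-definable, so $\mu\mathcal L_p$ is a fragment of $\mu\mathcal L$.

Fix $\Phi$ and a model of $\mathcal D$. A *configuration* is a pair $(s,v)$, where $s$ is an executable situation and $v$ assigns objects to the variables of $\Phi$. There are two kinds of *moves*:

- a move labelled $\mathit{act}$ leads to $(do(a,s),v)$, for any action $a$ possible in $s$;
- a move labelled by a variable $x$ leads to $(s,v[x/d])$, for any object $d$.

We read $\Phi$ as a propositional modal μ-calculus formula over this system. Its FO components are the propositions, $\langle-\rangle$ is the diamond for $\mathit{act}$, and $\exists x$ is the diamond for $x$.

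When bound variables are named apart, this agrees with the semantics of [1,2], which treats the free variables of a fixpoint as parameters. Indeed, no such parameter is then reassigned between the binder and an occurrence of its fixpoint variable. For closed $\Phi$, we write $\mathcal D\models\Phi$ if $\Phi$ holds at the configurations $(S_0,v)$ of every model.

For instance, in CTL notation, the theory of Example 1 entails that a loose item can always leave and later come back:

$$\forall x.\ AG\,\big(\mathit{Loose}(x)\supset EF(\neg \mathit{Loose}(x)\land EF\,\mathit{Loose}(x))\big).$$

## 6 Verification of Semibounded Action Theories

**Theorem 2.** *Given a number $b$, a basic action theory $\mathcal D$ semibounded by $b$, and a closed $\mu\mathcal L$ formula $\Phi$, it is decidable whether $\mathcal D\models\Phi$. The finite description $\mathcal D_0$ need not be complete.*

The proof has four steps. We first show that FO formulas count cells only up to a threshold. We then describe each configuration by a template and a number, and show that moves act on the number by affine rules. Next we implement these rules with one counter. Finally we account for all initial states at once.

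### 6.1 Evaluating First-Order Formulas

Let $\tau$ be a template, and let $\vec n$ give a cardinal $n_i$ for each sort. The structure $\tau[\vec n]$ extends $\tau$ by $n_i$ new disjoint $k_i$-tuples of sort $i$, which we also call cells.

To evaluate an atomic formula in $\tau[\vec n]$, map the samples and cells that it meets injectively to samples of the same sorts, and evaluate the image in $\tau$. Such a map exists because the formula has at most $r$ entries. Its choice is irrelevant because the samples are exchangeable in $\tau$.

Permuting the cells of one sort is an automorphism of $\tau[\vec n]$. Moreover, a structure that has a presentation with template $\tau$ and stock sizes $\vec n$ is isomorphic to $\tau[\vec n]$.

**Lemma 2.** *Suppose that, for each sort $i$ with $n_i\ne n_i'$, both numbers are at least $h+q$, and the tuple $\vec a$ meets only the first $h$ cells of that sort. Then $\vec a$ satisfies the same formulas of quantifier rank at most $q$ in $\tau[\vec n]$ and in $\tau[\vec n']$.*

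*Proof.* In the Ehrenfeucht–Fraïssé game, Duplicator maintains a sort-preserving partial matching of cells. Initially it is the identity on the stocks of equal size, and on the first $h$ cells of the other stocks. She answers a core element by itself, and an element of a cell by the same position in the matched cell. When necessary she matches two unused cells, and there are enough of these for $q$ rounds. By the evaluation rule above, the resulting map is a partial isomorphism. ∎

### 6.2 Abstracting Configurations into Codes

Regard a configuration as its state expanded by one constant for each variable of $\Phi$. By Lemma 1, every configuration has a presentation of size at most some $\beta$, polynomial in $b$ and the input size.

A *code* is a pair $(\tau,\vec n)$ with $|\tau|\le\beta$ and $n_i\in\mathbb N\cup\{\infty\}$, where at least one $n_i$ is $\infty$. A configuration *has* this code if it has a presentation with this template and these stock sizes, all infinite cardinals being recorded as $\infty$.

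Since there are at most two stocks, at most one entry of $\vec n$ is finite. We therefore write a code as $(\sigma,n)$. The *shape* $\sigma$ specifies $\tau$ and which stock is finite, and the *count* $n$ is the size of that stock. Let $k(\sigma)$ be its width. If no stock is finite, put $n=0$ and $k(\sigma)=1$.

**Lemma 3.** *One can compute a number $K$ and finitely many labelled rules, each of one of the forms*

$$\begin{aligned}
&(\sigma,n)\to(\sigma',c)&&\text{for a fixed }n<K,\\
&(\sigma,K+m)\to(\sigma',c+\lambda m)&&\text{for all }m\ge0,\quad\text{where }\lambda\in\mathbb N\text{ and }\lambda\,k(\sigma')\le k(\sigma),
\end{aligned}$$

*such that, in every model, having a code is a bisimulation between configurations and the transition system defined by the rules. The truth of each FO component of $\Phi$ is computable from $\sigma$ and $\min(n,K)$.*

*Proof.* A move is specified by an action type or a variable, together with a tuple $\vec x$ of at most $N$ objects, for some $N$ determined by $\mathcal D$. For each action type or variable, and each template $\tau'$ of size at most $\beta$, regression yields the following formulas about the configuration *before* the move:

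- $\mathit{good}(\vec x,\vec d)$: the move is possible, and $\chi_{\tau'}(\vec d)$ holds after it;
- $\mathit{in}_j(\vec x,\vec d,y)$: after the move, $y$ lies in a $j$-cell of the presentation with core $\vec d$.

Let $q$ bound the quantifier ranks of these formulas, of the $\chi_\tau$, of $\mathcal D_0$, and of the FO components of $\Phi$. Put $h=N+\beta$ and $K=h+q+1$. The claim about the components of $\Phi$ follows from Lemma 2, since the values of all variables lie in the core.

Consider a source $\tau[\vec n]$, and call a stock *big* if it has at least $K$ cells. Let $E$ consist of the core, the first $h$ cells of each big stock, and all cells of any other stock. Every choice of $\vec x,\vec d$ can be moved into $E$ by an automorphism.

Fix $\vec x,\vec d$ in $E$. By Lemma 2, the truth of $\mathit{good}(\vec x,\vec d)$ is independent of the sizes of the big stocks. It can thus be computed in the finite structure $\tau[\min(\vec n,K)]$. Suppose it is true, and let $U_j$ be the set defined by $\mathit{in}_j(\vec x,\vec d,\cdot)$.

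The set $U_j$ is invariant under permutations of the cells outside $E$. Hence it consists of $U_j\cap E$ and, for each big stock $i$, a fixed set $J_{ij}$ of positions in every cell of that stock outside $E$. Apply Lemma 2 with $h+1$ in place of $h$. It shows that $U_j\cap E$ and $J_{ij}$ are also independent of the sizes of the big stocks, and computable in the same finite structure.

The $j$-th stock of the target is infinite exactly when $J_{ij}\ne\emptyset$ for some infinite source stock $i$. This determines the target shape $\sigma'$. If $\sigma'$ has no finite stock, or the source count is below $K$, the target count is a computable constant.

Otherwise, let the source count be $K+m$. Let $i$ and $j$ be the finite stocks of the source and the target. Then

$$|U_j|=u+|J_{ij}|\,m$$

for a computable constant $u$. Since $\mathit{good}$ holds for every $m\ge0$, the set $U_j$ is always partitioned into cells of size $k(\sigma')$. Taking $m=0$ and $m=1$ shows that $k(\sigma')$ divides both $u$ and $|J_{ij}|$. Put $c=u/k(\sigma')$ and $\lambda=|J_{ij}|/k(\sigma')$. The target count is then $c+\lambda m$, and $\lambda k(\sigma')=|J_{ij}|\le k(\sigma)$.

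Include one rule for each such choice. By construction, a rule that applies to a code is matched by a move from every configuration with that code. Conversely, the result of any move is again a configuration, so it has a presentation of size at most $\beta$. Moving its core and the parameters of the move into $E$ gives a matching rule. ∎

The modal μ-calculus is invariant under bisimulation [15]. It therefore suffices to evaluate $\Phi$ on codes.

### 6.3 Abstract One-Counter Process

A *one-counter process* has finitely many control states, labelled by propositions, and a counter over $\mathbb N$. Its transitions may test the counter for zero and change it by at most one. Serre [5] proved that model checking the modal μ-calculus on such processes is in PSPACE, with both the process and the formula as input.

Our rules may multiply the count, which a one-counter process cannot do. We store the accumulated factor in the control state instead. The inequality in Lemma 3 keeps this factor bounded.

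**Lemma 4.** *Evaluating a modal μ-calculus formula at a code with count at most $K$, under any finite set of rules as in Lemma 3, reduces effectively to model checking a one-counter process.*

*Proof.* Represent $(\sigma,n)$ by a *ready* control state $(\sigma,w,y)$ and a counter value $x$. We require that

$$n=wx+y,\qquad w\ge1,\qquad w\,k(\sigma)\le\beta,$$

and that either $y<K$ and $x=0$, or $K\le y<K+w$. Then $\min(n,K)=\min(y,K)$. So the control state determines the true propositions and the applicable rules.

To apply a rule with a constant target count $c$, including the case $\lambda=0$, empty the counter and set $w'=1$ and $y'=c$. To apply a rule with $\lambda\ge1$, keep $x$ and set

$$w'=\lambda w,\qquad y'=c+\lambda(y-K).$$

Then $w'x+y'=c+\lambda(n-K)$, and $w'k(\sigma')\le wk(\sigma)\le\beta$.

Finally, restore the required form. While $y'\ge K+w'$, subtract $w'$ from $y'$ and increment $x$. While $y'<K$ and $x>0$, add $w'$ to $y'$ and decrement $x$.

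Once a rule is chosen, these steps are deterministic and terminate. They use finitely many control states, which are not ready. Record the label $e$ of the rule just applied by a proposition $\mathit{last}_e$. The reduction is completed by replacing each modality $\langle e\rangle\Psi$ by

$$\Diamond\,\mu Y.\big((\mathit{ready}\land \mathit{last}_e\land\Psi)\lor(\neg \mathit{ready}\land\Diamond Y)\big),\tag{1}$$

where $Y$ is fresh. ∎

### 6.4 Dealing with Incomplete Information

Call a code $(\tau,\vec n)$ *initial* if the countable structure $\tau[\vec n]$ satisfies $\mathcal D_0$, gives distinct values to the constants of $\mathcal D$, and satisfies $\chi_\tau$ at its core. By Lemma 2, this is computable from $\sigma$ and $\min(n,K)$. The same lemma shows that every initial configuration, of any cardinality, has an initial code. Conversely, every initial code belongs to an initial configuration of some model.

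Hence $\mathcal D\models\Phi$ if and only if all initial codes satisfy $\Phi$. The finitely many initial codes with $n<K$ are checked by Lemma 4.

If $(\sigma,K)$ is initial, we must check $(\sigma,n)$ for all $n\ge K$. Add the rule $(\sigma,K+m)\to(\sigma,K+1+m)$ with a new label $\mathit{pump}$, and check $\nu Y.(\Phi\land[\mathit{pump}]Y)$ at $(\sigma,K)$. This proves Theorem 2. ∎

## 7 Verification under Constraints of Infinite Rank

By Theorems 1 and 2, verification is decidable under constraints of rank 1 or 2. We now show that no other hereditary constraint has this property.

**Theorem 3.** *Let $T$ have rank ∞. It is undecidable whether a given $T$-constrained theory entails $\mu Y.\,\mathit{Halt}\lor\langle-\rangle Y$. This holds even with bound 1, and with all fluents outside $\Sigma$ of arity at most 1.*

We first identify *patterns*, which are models of $T$ on which action theories can run counter machines. We then prove that a constraint without suitable patterns has finite rank.

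### 7.1 Simulating Counters

An *array* is a sequence $(a_i)_{i\in\mathbb Q}$ of pairwise disjoint, repetition-free tuples of the same width. It is *indiscernible* in a structure if atomic formulas are preserved by every map that moves finitely many of its members in an order-preserving way and fixes all objects outside the array. It is *symmetric* if its members are pairwise exchangeable.

An *order pattern* is a model of $T$ consisting of a finite set $D$ and an indiscernible array of single objects $z_i$. In addition, some quantifier-free formula $\theta$ over $D$ must satisfy $\theta(z_i,z_j)\Leftrightarrow i<j$ for all $i\ne j$.

For $d\in\{1,2\}$, a *$d$-counter pattern* is a model of $T$ partitioned into a finite set $D$, an infinite set $Z$ of pairwise exchangeable objects, and indiscernible arrays $A^1,\dots,A^d$. It must satisfy the following *recognition condition*:

> If a tuple avoids $D$ and all arrays $A^l$ with $l>j$, and has the same type over $D$ as the members of $A^j$, then it enumerates a member of $A^j$, possibly in a different order.

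**Lemma 5.** *A $d$-counter pattern yields a $T$-constrained theory that implements $d$ counters, initially zero, with increment, decrement and zero test. An order pattern yields such a theory with two counters. In both cases, each fluent outside $\Sigma$ holds of a single object.*

*Proof.* Let $G$ be a $d$-counter pattern. Let $G(\vec m)$ be its substructure on $D$, $Z$, and $r+m_j$ members of each $A^j$. By indiscernibility, the choice of members is irrelevant. We also allow $Z$ to be resized to any infinite cardinality. Every finite substructure of $G(\vec m)$ embeds in $G$ over $D$, so $T$ and the recognition condition hold in $G(\vec m)$.

Name the elements of $D$, and $r$ elements of $Z$, by constants. Store the entries of the last $r$ members of each array in unary fluents, and call these members the *window*. By the recognition condition, the members of each array are FO-definable as sets.

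The structure $G(\vec0)$ is described by an FO sentence. It gives the atomic diagram of the named and stored objects. It also says that all remaining objects, together with the named elements of $Z$, are pairwise exchangeable in the $\Sigma$-part. Take this sentence as $\mathcal D_0$. The operations are as follows.

- *Zero test.* Counter $j$ is zero if every member of $A^j$ is in the window.
- *Decrement.* The parameter $\vec x$ must enumerate a member of $A^j$ outside the window. The new value of an atom is the old value of the atom obtained by replacing its entries from $\vec x$ by distinct named elements of $Z$ that do not occur in it. This turns the entries of $\vec x$ into elements of $Z$.
- *Increment.* The parameter $\vec x$ must consist of distinct unnamed objects outside all members. Let the window be $w_1,\dots,w_r$, and put $w_{r+1}=\vec x$. Atoms that avoid $\vec x$ keep their values. An atom that meets $\vec x$ misses some $w_i$ with $i\le r$. Its new value is the old value of its image under the shift $w_{l+1}\mapsto w_l$, for $i\le l\le r$. By indiscernibility, this makes $\vec x$ a new last member of $A^j$. The window becomes $w_2,\dots,w_{r+1}$.

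All these updates are FO-definable by finite case distinctions. They lead from $G(\vec m)$ to the structure with the intended counter values.

Now let $G$ be an order pattern, and name $D$ by constants. Let $\mathcal D_0$ say that $\theta$ linearly orders the other objects, that there is a least one, and that each has an immediate successor. Let it also say that every atom has the value that $G$ gives to atoms with the same entries from $D$ and the same order type. Finite substructures of such a structure embed in $G$, so $T$ holds.

The fluents in $\Sigma$ never change. Each counter is a unary fluent that starts at the least object and moves to an immediate successor or predecessor. ∎

The rest of this section proves that such patterns exist whenever they are needed.

**Theorem 4.** *Suppose $T$ has no order pattern. If it has no 1-counter pattern, its rank is 1. If it has no 2-counter pattern, its rank is at most 2.*

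Theorem 3 follows from Theorem 4, Lemma 5, and the undecidability of halting for two-counter machines [12]. The control state of the machine is kept in fluents without object arguments.

### 7.2 Constructing Arrays

The next two lemmas are standard in model theory. We include their short proofs.

**Lemma 6.** *Let $(e_n)_{n\in\mathbb N}$ be pairwise disjoint, repetition-free tuples of equal width in $H$. Then $H$ has an extension $H'$ by a new indiscernible array such that:*

1. *every universal sentence with parameters in $H$ that holds in $H$ also holds in $H'$;*
2. *if all $e_n$ have the same type over a finite set, the new tuples have that type too.*

*Proof.* Fix a nonprincipal ultrafilter on $\mathbb N$, and write $\forall^*n$ for "for almost all $n$". Call the new tuples $b_i$. For $i_1<\dots<i_s$ and quantifier-free $\theta$ over $H$, declare $\theta(b_{i_1},\dots,b_{i_s})$ true when

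$$\forall^*n_1\cdots\forall^*n_s\ \theta(e_{n_1},\dots,e_{n_s}).$$

These quantifiers commute with Boolean connectives and ignore unused variables, so this defines a structure. Indiscernibility and (2) are immediate. Every finite substructure of $H'$ embeds in $H$ by a map fixing its elements in $H$, which gives (1). ∎

**Lemma 7.** *Suppose an indiscernible array $(a_i)$ is not symmetric. Then there are a nonempty open interval $I$ and a quantifier-free formula $\theta$, with parameters outside $\bigcup_{i\in I}a_i$, such that $\theta(a_i,a_j)\Leftrightarrow i<j$ for distinct $i,j\in I$.*

*Proof.* Some swap of two members changes the value of an atom. Let $F$ consist of their indices and those of the members that the atom meets. The swap is a product of swaps of neighbours in $F$. So one such swap, at indices $i<j$, changes an atom that meets only members indexed in $F$.

Write this atom or its negation as $\theta(a_i,a_j)$, so that $\theta(a_i,a_j)\land\neg\theta(a_j,a_i)$. Choose $I$ containing $i,j$ and no other index of $F$, and apply indiscernibility. ∎

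### 7.3 Active and Stray Objects

Let $Z$ be an infinite set of pairwise exchangeable objects in a structure $H$. An object $u\in X\subseteq H$ is *active in $X$* if some atom with entries in $X\cup Z$ changes its value when $u$ is replaced throughout by an element of $Z$ that does not occur in the atom. We use three facts.

- **(A1)** If $u$ is active in $X$, it is active in every superset of $X$, and in some subset of $X$ of size at most $r$.
- **(A2)** An object $u\in X$ is inactive in $X$ exactly when it is exchangeable in $H[X\cup Z]$ with every other element of $Z$.
- **(A3)** Activity is unchanged if $Z$ is replaced by an infinite subset. It is preserved by *finitary* automorphisms, that is, those that move finitely many objects.

Fact (A1) is immediate. In (A2), the only nontrivial case is an atom containing both $u$ and $z\in Z$. Take an unused $z'\in Z$. Displaying only these entries, we have $R(u,z)\Leftrightarrow R(z',z)\Leftrightarrow R(z',u)\Leftrightarrow R(z,u)$.

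For (A3), we may assume that $X$ is finite. The elements of $Z\setminus X$ used by a witness can be exchanged into any infinite subset of $Z$. For a finitary automorphism, take the subset that it fixes.

A *clean family* is an infinite set $A$ of pairwise disjoint and pairwise exchangeable $k$-tuples outside $Z$ such that:

- **(F1)** some entry of some member is active in $H$;
- **(F2)** every set in which an entry of a member $t$ is active contains all of $t$.

A *block* is a set with an enumeration that is exchangeable with some member of $A$, and hence with every member disjoint from it. Members of $A$ are blocks, and finitary automorphisms map blocks to blocks.

**Lemma 8.** *Let $A$ be clean. Every object of a block is active in $H$, and every set in which it is active contains that block. Distinct blocks are disjoint.*

*Proof.* Let an entry $u$ of $t\in A$ be active in a finite set $X$. Suppose another entry $v$ of $t$ is inactive in $H$. Exchanging $v$ with an element of $Z\setminus X$ shows that $u$ is active in $X\setminus\{v\}$, contrary to (F2). So all entries of $t$ are active. Every block is the image of $t$ under a finitary automorphism, and the first claim follows.

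Suppose distinct blocks $X,X'$ meet, and take $v\in X'\setminus X$. For each member $t'$ disjoint from $X\cup X'$, exchanging $X$ with $t'$ maps $X'$ to a block that contains $v$ and meets $t'$. A finite set in which $v$ is active must contain all these blocks. It would then meet infinitely many disjoint members, which is impossible. ∎

A *background* in $H$ is a triple $(Z,A,C)$, with $Z$ as above, of one of two kinds:

- $A$ and $C$ are empty, in which case there are no blocks;
- $A$ is a clean family, and $C$ is a finite set outside $Z\cup A$ such that the first entry of each $t\in A$ is active in $C\cup t$.

A set $L\subseteq H$ is *large* if it contains $C$, infinitely many elements of $Z$ and, when $A\neq\emptyset$, infinitely many members of $A$. In the latter case, these members form a clean family of $H[L]$. An object is *stray in $L$* if it is active in $L$ and lies in no block of the structure $H[L]$.

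Lying in no block is a statement about all tuples. Nevertheless, strayness has small witnesses.

**Lemma 9.** *If $u$ is stray in a large set $L$, there is a set $W$ with $u\in W\subseteq L$ such that $u$ is stray in every large set containing $W$. The size of $W$ is bounded in terms of $r$ and the width of $A$. In particular, strayness passes to supersets.*

*Proof.* Choose $W_0\subseteq L$, of size at most $r$, in which $u$ is active. If $A$ is empty, take $W=W_0$.

Otherwise, choose a member $t\subseteq L$ disjoint from $W_0$. No $k$-tuple from $W_0$ that contains $u$ is exchangeable with $t$ in $H[L]$. For each such tuple without repetitions, choose an atom over $L$ witnessing this. Let $W$ consist of $W_0$, $t$, and the entries of these atoms.

In any large $L'\supseteq W$, the object $u$ is active. By Lemma 8, a block of $H[L']$ containing $u$ would lie in $W_0$. Some enumeration of it would be exchangeable with $t$, which the chosen atoms exclude. ∎

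We can now turn infinitely many stray objects into a recognizable array. The device of minimizing the width of an array is adapted from Braunfeld and Laskowski [9, §3].

**Lemma 10.** *Let $H\models T$ have a background $(Z,A,C)$, and suppose infinitely many objects are stray in $H$. Then there is an extension $H'\models T$ with the same background, containing a finite set $D_0\supseteq C$ and an indiscernible array $B=(b_i)$, with $D_0,B,Z,A$ pairwise disjoint, such that:*

- *(a) the first entry of $b_i$ is stray in $D_0\cup b_i\cup Z\cup A$;*
- *(b) every large set in which an entry of $b_i$ is stray contains $b_i$;*
- *(c) let $D$ consist of $D_0$, $r$ fixed elements of $Z$, and $r$ fixed members of $A$ if $A\ne\emptyset$. Then every tuple from $(Z\cup A\cup B)\setminus D$ with the type of the $b_i$ over $D$ enumerates a member of $B$.*

*Proof.* A *sunflower of width $l$* consists of a finite set $D_0\supseteq C$ and infinitely many repetition-free $l$-tuples $e_n$. These are pairwise disjoint, and disjoint from $D_0$. All of them, and $D_0$, lie outside $Z\cup A$. The first entry of each $e_n$ must be stray in $D_0\cup e_n\cup Z\cup A$.

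The structure $H$ contains a sunflower. Take distinct stray objects $u_n$, with witnesses $W_n$ from Lemma 9. The sets $W_n\setminus(Z\cup A)$ have bounded size and contain $u_n$. By the Δ-system lemma, infinitely many of them have the same pairwise intersection. Let $D_0$ be this intersection together with $C$. Keep infinitely many of the remainders outside $D_0$ that have equal size and contain their $u_n$, and list $u_n$ first.

Consider all extensions of $H$ that satisfy $T$ and in which $(Z,A,C)$ is still a background. Among them, choose one with a sunflower of least possible width $l$. Define $D$ as in (c), and pass to a subsequence in which all $e_n$ have the same type over $D$.

Apply Lemma 6 to obtain $H'$ and $B$. The sentences of $T$, the exchangeability conditions and (F2) are all universal, with parameters. The other conditions on a background persist in extensions. So $H'$ is again one of the extensions considered.

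We claim:

> (∗) If $\vec y$ has the type of the $e_n$ over $D$, then $y_1$ is stray in $D_0\cup\vec y\cup Z\cup A$.

Let $Z'$ and $A'$ consist of the elements of $Z$ and the members of $A$ that avoid $\vec y$. Consider the map that sends $e_0$ to $\vec y$ and fixes $D_0\cup Z'\cup A'$. It is an isomorphism of induced substructures. Indeed, an atom meets at most $r$ elements of $Z'$ and $r$ members of $A'$, and these can be exchanged into $D$ without moving $e_0$, $\vec y$ or $D_0$.

Moreover, bijections $Z'\to Z$ and $A'\to A$ give an isomorphism from $D_0\cup e_0\cup Z'\cup A'$ to $D_0\cup e_0\cup Z\cup A$ that fixes $D_0\cup e_0$. Thus $y_1$ is stray in $D_0\cup\vec y\cup Z'\cup A'$, and Lemma 9 gives (∗). In particular, (a) holds.

For (b), suppose an entry $u$ of $b_i$ is stray in a large set that does not contain $b_i$. Take a witness $W$ inside that set, and put

$$X=W\cap b_i,\qquad F=C\cup\big(W\setminus(b_i\cup Z\cup A)\big).$$

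Then $u$ is stray in $F\cup X\cup Z\cup A$. By indiscernibility, the same holds for the copy of $X$ in $b_j$, for every $j$ sufficiently close to $i$. These copies form a sunflower of width $|X|<l$, a contradiction.

For (c), let $\vec y$ be such a tuple. By (∗), $y_1$ is stray in $D_0\cup\vec y\cup Z\cup A$. Objects of $Z$ and $A$ are not stray there, so $y_1$ lies in some $b_i$. By (b), $b_i\subseteq\vec y$. The two tuples have the same width, so they have the same entries. ∎

### 7.4 Presenting the Models of a Constraint

We now prove Theorem 4. Let $M$ be an infinite model of $T$, and suppose $T$ has no order pattern.

**Step 1: a supply of exchangeable objects.** Apply Lemma 6 to a sequence of distinct objects of $M$. This gives a model $H_0=M\cup Z$ of $T$, where $Z$ is a new indiscernible array of single objects. If $Z$ were not symmetric, the interval and parameters from Lemma 7 would form an order pattern. So $(Z,\emptyset,\emptyset)$ is a background.

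**Step 2: a first array.** Suppose only finitely many objects are active in $H_0$. By (A2), all but finitely many objects of $M$ are pairwise exchangeable. Then $M$ has a presentation with one stock of width 1.

Otherwise, Lemma 10 gives a model $H_1\supseteq H_0$ and an array $A$, of width $k$ say. Write $C$ and $D_1$ for the sets called $D_0$ and $D$ in that lemma. By (c), the sets $D_1$ and $Z\setminus D_1$ and the array $A$ form a 1-counter pattern.

From now on, assume also that $T$ has no 2-counter pattern. We show that $A$ is symmetric. If it is not, take $I$ and $\theta$ from Lemma 7, and choose $k!$ indices that cut $I$ into $k!+1$ open intervals. Let $D'$ consist of $D_1$, the parameters of $\theta$, and the members at the chosen indices.

Members from one interval have the same type over $D'$, and $\theta$ distinguishes the types of different intervals. Permuting the coordinates of one type produces at most $k!$ types. So two of the intervals have types that are not permutations of each other.

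Together with $D'$ and $Z\setminus D'$, these two intervals form a 2-counter pattern. Indeed, by (c), a tuple with either type enumerates a member of $A$, and that member cannot come from the other interval. This contradiction shows that $A$ is symmetric. By (a) and (b), $A$ is clean and $(Z,A,C)$ is a background in $H_1$.

**Step 3: no second array.** Suppose infinitely many objects are stray in $H_1$ for this background. Lemma 10 gives a further array $B$ and a finite set $D_2$ as in (c). Put $D=D_1\cup D_2$.

Then $D$, the set $Z\setminus D$, the members of $A$ outside $D$, and $B$ form a 2-counter pattern. The recognition conditions for $A$ and $B$ are the two instances of (c). Hence only finitely many objects are stray in $H_1$.

**Step 4: returning to $M$.** Let $\mathcal B$ be the set of blocks of $H_1$ that are contained in $M$. Enumerate each so that it is exchangeable with the members of $A$. These tuples are pairwise disjoint and pairwise exchangeable.

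Let $P$ be the set of objects of $M$ that are neither stray in $H_1$ nor in a tuple of $\mathcal B$. Each such object is inactive in $H_1$, or lies in a block not contained in $M$. By Lemma 8, it is inactive in $M$ in both cases. So the objects of $P$ are pairwise exchangeable in $M$.

Suppose that $k=1$, or that $\mathcal B$ is finite, or that no entry of $\mathcal B$ is active in $M$. Then all but finitely many objects of $M$ lie in one or two infinite classes of pairwise exchangeable objects. Taking these classes maximal gives a presentation with stocks of width 1.

In the remaining case, $k\ge2$ and $\mathcal B$ is a clean family of $H_1[M\cup Z]$. We claim that every finitary automorphism $g$ of $M$ extends to $H_1[M\cup Z]$ by the identity on $Z$.

Given an atom, replace its distinct entries from $Z$ by first entries of distinct tuples of $\mathcal B$. Choose these tuples to avoid both the atom and the objects moved by $g$. Since $k\ge2$, condition (F2) shows that this replacement changes neither the value of the atom nor that of its image under $g$. The new atom lies in $M$, where $g$ preserves it. This proves the claim.

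Consequently, tuples of $M$ are exchangeable in $M$ exactly when they are exchangeable in $H_1[M\cup Z]$. Form a core from:

- the finitely many objects of $M$ outside $P\cup\mathcal B$;
- $r$ tuples of $\mathcal B$, as samples;
- all of $P$ if it is finite, and otherwise $r$ objects of $P$, as samples of a second sort.

Apply Lemma 8 to $\mathcal B$ in $H_1[M\cup Z]$. A tuple outside the core that is exchangeable with a sample from $\mathcal B$ is a block, so its entries are active. It therefore meets a tuple of $\mathcal B$, and equals it as a set. An object outside the core that is exchangeable with a sample from $P$ is inactive, so it lies in $P$. Thus the cells partition the complement of the core, and $M$ has a presentation.

**Step 5: a uniform size.** If $T$ has no 2-counter pattern, we have shown that each of its infinite models satisfies some $\mathit{Pres}_b$. So $T$, the axioms of infinity, and the sentences $\neg \mathit{Pres}_b$ are jointly inconsistent. By compactness, one value of $b$ works for all infinite models, and $T$ has rank at most 2.

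If $T$ has no 1-counter pattern, the first alternative of Step 2 always holds. The same compactness argument, restricted to templates with one stock of width 1, gives rank 1. This proves Theorem 4, and with it Theorem 3. ∎

## 8 Computational Complexity

For the complexity bounds we fix an upper limit $r$ on the arity of fluents, as in [1], and write $b$ in unary. Both the theory and the formula are part of the input.

**Theorem 5.** *Under these conventions, verification of $\mu\mathcal L$ over theories semibounded by $b$ is in EXPSPACE. It is in EXPTIME if every executable state has a presentation of size at most $b$ with a single stock.*

*Proof.* After elimination of action terms and regression, the formulas used in Lemma 3 have polynomial quantifier rank and at most exponential size. Hence $\beta$, $K$ and the structures $\tau[\min(\vec n,K)]$ have polynomial size, and the numbers $c$ and $\lambda$ are polynomially bounded.

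There are exponentially many templates and choices of $\vec x,\vec d$. Each formula can be evaluated in exponential time. So the rules, and the one-counter process of Lemma 4, can be built in exponential time. Section 6.4 makes exponentially many calls to Serre's polynomial-space algorithm, on inputs of exponential size. This gives EXPSPACE.

In the second case, Lemma 1 allows us to use only templates with one stock. That stock is infinite, so there are only exponentially many codes. Fixpoint iteration on a system of size $n$ takes time $n^{O(|\Phi|)}$, which is exponential in the input. ∎

**Theorem 6 (Trichotomy).** *Fix a hereditary constraint $T$. Verification of $\mu\mathcal L$ over $T$-constrained theories, with bounded arity and the bound in unary, is*

1. *EXPTIME-complete if $T$ has rank 1;*
2. *EXPSPACE-complete if $T$ has rank 2;*
3. *undecidable, already for reachability, if $T$ has rank ∞.*

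*In the first two cases, verification remains decidable when arities are unrestricted.*

*Proof.* Decidability and the upper bounds follow from Lemma 1 and Theorems 1, 2 and 5. Case 3 is Theorem 3.

For hardness in case 1, the samples and cells of a width-1 stock induce a model of $T$ in which all objects are exchangeable. One FO sentence describes such a structure, by giving the value of each relation on each equality pattern. Keep the $\Sigma$-part fixed in this form.

As in [1], now simulate an alternating Turing machine with a polynomial space bound, whose acceptance problem is EXPTIME-complete [16]. Polynomially many fluents without object arguments encode its configuration, and actions encode its transitions. Acceptance is expressed by

$$\mu Y.\ \mathit{Accept}\lor(\mathit{Or}\land\langle-\rangle Y)\lor(\mathit{And}\land[-]Y).$$

In case 2, verification is decidable, so Lemma 5 excludes an order pattern. By Theorem 4, $T$ has a 1-counter pattern, and Lemma 5 provides one counter.

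Göller, Haase, Ouaknine and Worrell [6] proved that modal μ-calculus model checking is EXPSPACE-hard for *succinct* one-counter automata. These have a counter over $\mathbb N$, zero tests, and additive updates written in binary. Simulate such an automaton, keeping its control state in fluents without object arguments.

To add an integer $z$, load $|z|$ in binary into further such fluents and count down, performing one increment or decrement at each step. Mark the intermediate situations as not ready. An impossible decrement blocks before a ready situation is reached. Translating modalities as in (1) completes a polynomial reduction. ∎

**Observation.** Suppose the models of $T$ are closed under adding objects that occur in no tuple, as is usual for database constraints. In Step 1 of Section 7.4 we may then take $Z$ to consist of such objects. This property of $Z$ is universal with parameters, so it can be imposed on all the extensions in Lemma 10. All fluents of $G(\vec m)$ are then finite. For such $T$, the three lower bounds therefore hold with an initial situation given by a finite database.

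## 9 Checking Semiboundedness and Rank

The method used in [1] to check that a bound is maintained also applies here.

**Theorem 7.** *Given $b$ and a theory $\mathcal D$ all of whose initial states satisfy $\mathit{Pres}_b$, it is decidable whether $\mathcal D$ is semibounded by $b$.*

*Proof.* Let $\mathit{Safe}$ say that every action satisfying its precondition in $\mathcal D$ leads to a state satisfying $\mathit{Pres}_b$. By regression, this is an FO sentence. The blocked theory $\mathcal D^b$ of Section 4.1 has the same executions as $\mathcal D$, up to the first action that would violate $\mathit{Pres}_b$. So $\mathcal D$ is semibounded by $b$ exactly when $\mathcal D^b\models\nu Y.\,\mathit{Safe}\land[-]Y$. Theorem 2 decides this. ∎

For a constraint, no candidate bound has to be supplied.

**Theorem 8.** *The rank of a finite hereditary constraint is computable.*

*Proof.* We first show that patterns have finite certificates. Choose $s$ larger than $r$, the widths of the arrays, and the number of variables in each sentence of $T$. Keep $D$, $s$ members of each array, and $s$ objects of $Z$ if present. The defining conditions of a pattern can be checked on this finite structure.

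Conversely, a finite structure that passes these checks extends to a pattern. Evaluate each atom by mapping the members it meets into the finite arrays, preserving their order, and its entries from $Z$ injectively into the finite part of $Z$. Any $s$ objects of the extension embed in the finite structure over $D$. So $T$ and the recognition or order condition still hold.

Now search in parallel for a proof of some $\mathit{Pres}_b$ from $T$ and the axioms of infinity, and for a certificate of an order or 2-counter pattern. By Theorem 4, one search succeeds. By Theorems 1 and 2 and Lemma 5, they cannot both succeed. This decides whether the rank is finite.

If it is, search in parallel for a proof that witnesses rank 1 and for a 1-counter pattern. Again one search succeeds, by Theorem 4. To see that they cannot both succeed, suppose a 1-counter pattern had a presentation with one stock of width 1. Some member of its array could then be exchanged with a tuple from $Z$, violating the recognition condition. ∎

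## 10 Related Work

The closest results are those of De Giacomo, Lespérance and Patrizi [1] and of Calvanese, De Giacomo, Montali and Patrizi [2]. From them we take the framework, the logic, the blocking construction and the EXPTIME-hardness argument. Theorem 2 contains their decidability results for bounded action theories. It also covers theories, such as Example 1, that have no finite bisimilar abstraction.

Klin and Łełyk [10] study μ-calculi with atoms over orbit-finite systems. Rank 1 is essentially the orbit-finite case, and we do not regard decidability for that rank as new.

Abdulla, Aiswarya, Atig, Montali and Rezine [7] study reachability in database-manipulating systems under restrictions on the schema and the query language, through reductions to and from counter systems. Reachability there is undecidable with two unary relations or one binary relation [7,8]. Schwentick, Vortmeier and Zeume [11] use similar counter simulations for dynamic programs. The reading of an unbounded unary relation as a counter comes from this line of work, and we claim no novelty for reachability over a single unary relation. Our results concern the full first-order μ-calculus, arbitrary FO updates and incomplete information. They also classify all hereditary constraints, of any arity, rather than schemas.

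Other approaches restrict the syntax of the action theory [14] or the runs that are explored [8]. Theorem 3 does not conflict with them, since it concerns classes in which the FO axioms are otherwise unrestricted.

Our presentations are a definable special case of *cellular* partitions, which go back to Schmerl [17], except that one stock may be finite. Cellularity and related notions are known dividing lines for counting the models of universal theories [9,13]. Exchangeable tuples, their FO-definability, and the use of arrays of minimal width to recognize intended tuples all appear in Braunfeld and Laskowski [9]. The dividing line for verification lies strictly inside the cellular classes: two disjoint unary predicates are cellular but have rank ∞.

The results on one-counter systems that we use are due to Serre [5] and to Göller, Haase, Ouaknine and Worrell [6].

## 11 Conclusion

Verification of the first-order μ-calculus remains decidable when boundedness is relaxed to semiboundedness, with one-counter processes in the role of finite abstractions. For hereditary constraints combined with bounded fluents, no further relaxation is possible. The rank of the constraint determines the complexity, and it is computable when the constraint is finite.

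Two questions remain open here. The first is the exact complexity of verification for semibounded theories when arities are part of the input. The second is how the classification changes when preconditions and effects are restricted, for instance to quantifier-free formulas, since the zero tests of Lemma 5 use quantifiers.

## References

1. G. De Giacomo, Y. Lespérance, F. Patrizi. Bounded situation calculus action theories. *Artificial Intelligence* 237:172–203, 2016. Preprint on arXiv, September 2015.
2. D. Calvanese, G. De Giacomo, M. Montali, F. Patrizi. First-order μ-calculus over generic transition systems and applications to the situation calculus. *Information and Computation* 259:328–347, 2018.
3. R. Reiter. *Knowledge in Action*. MIT Press, 2001.
4. F. Pirri, R. Reiter. Some contributions to the metatheory of the situation calculus. *Journal of the ACM* 46(3), 1999.
5. O. Serre. Parity games played on transition graphs of one-counter processes. *FoSSaCS*, 2006.
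6. S. Göller, C. Haase, J. Ouaknine, J. Worrell. Model checking succinct and parametric one-counter automata. *ICALP*, LNCS 6199, 2010.
7. P. A. Abdulla, C. Aiswarya, M. F. Atig, M. Montali, O. Rezine. Complexity of reachability for data-aware dynamic systems. *ACSD*, 2018.
8. P. A. Abdulla, C. Aiswarya, M. F. Atig, M. Montali, O. Rezine. Recency-bounded verification of dynamic database-driven systems. *PODS*, 2016. arXiv:1604.03413.
9. S. Braunfeld, M. C. Laskowski. Counting siblings in universal theories. *Journal of Symbolic Logic*, 2022. arXiv:1910.11230.
10. B. Klin, M. Łełyk. Scalar and vectorial μ-calculus with atoms. *Logical Methods in Computer Science*, 2019. arXiv:1803.06752.
11. T. Schwentick, N. Vortmeier, T. Zeume. Static analysis for logic-based dynamic programs. *CSL*, 2015. arXiv:1507.04537.
12. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
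13. M. C. Laskowski, C. A. Terry. Jumps in speeds of hereditary properties in finite relational languages. arXiv:1803.10575.
14. B. Zarrieß, J. Claßen. Decidable verification of Golog programs over non-local effect actions. *AAAI*, 2016.
15. J. Bradfield, C. Stirling. Modal mu-calculi. In *Handbook of Modal Logic*. Elsevier, 2007.
16. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
17. J. H. Schmerl. Coinductive ℵ₀-categorical theories. *Journal of Symbolic Logic* 55(3), 1990.
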